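# On the Exact Worst-Case Discrepancy of the Eigenvector Procedure in the Pairwise Comparisons Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pairwise comparisons method turns a positive reciprocal matrix of expert judgments into a vector of weights. An inconsistency index measures the quality of the judgments, and the global ranking discrepancy $\mathcal D$ measures how far the weights depart from them. Kułakowski proved that the Eigenvector Method satisfies $1+\mathcal D\le(1-\mathcal K)^{-1}$, where $\mathcal K$ is Koczkodaj's inconsistency index.

This article finds the exact form of that relationship. For every order $n\ge3$ and every value of $\mathcal K$, the values of $1+\mathcal D$ fill the interval from $(1-\mathcal K)^{-1/3}$ to $(1-\mathcal K)^{-(n-2)/n}$. Up to rescaling and relabelling, only one matrix attains the upper end. No priority deriving procedure has a better guarantee in terms of $n$ and $\mathcal K$. We also determine the largest discrepancy under simultaneous thresholds on Koczkodaj's and Saaty's indices, the exact range of the principal eigenvalue for a given $\mathcal K$, and the best thresholds in terms of $n$ and $\mathcal K$ for the Conditions of Order Preservation.

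## 1 Introduction

Pairwise comparisons (PC) have served as a measurement tool since the work of Thurstone [15]. They became a standard part of decision analysis with Saaty's Eigenvector Method [14], whose theory is still being developed [3]. Since experts contradict themselves, the method is used together with an inconsistency index. Two common choices are Saaty's index $\mathcal S$ [14] and Koczkodaj's index $\mathcal K$ [6].

Kułakowski [9] asked what such an index guarantees about the resulting weights. He measured their quality by the global ranking discrepancy $\mathcal D$ of [8]. His main theorem says that the Eigenvector Method is *regular* and *follows the inconsistency* with respect to $\mathcal K$. Its quantitative content is
$$1+\mathcal D\le T,\qquad\text{where } T=\frac1{1-\mathcal K}.\tag{1}$$
From (1) he derived the bound $\mathcal S\le T-1$, and the thresholds $T$ and $T^2$ for the two conditions of order preservation of Bana e Costa and Vansnick [2]. The estimate (1) and both thresholds were later carried over to the geometric mean method [10], and the same thresholds are used in [13]. We know of no earlier improvement of (1) for the eigenvector. For the principal eigenvalue, the case $n=3$ is settled in [4]. Koczkodaj and Szwarc [7] gave a general lower bound and computed the eigenvalue for two special families of matrices.

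The main result of this article (Theorem 1) replaces (1), for all positive reciprocal matrices of order $n\ge3$, by
$$T^{1/3}\le1+\mathcal D\le T^{1-2/n}.$$
Both bounds are attained for every $n$ and $T$, and no other procedure has a smaller upper bound. The proof rests on a sharp upper bound for the principal eigenvalue in terms of $T$.

Section 2 fixes the notation, and Section 3 describes the extremal matrices. Section 4 recalls the two properties from [9] and adds a third, worst-case optimality. Section 5 proves the main theorem and its counterparts involving Saaty's index. Section 6 gives the optimal forms of the four estimates derived from (1) in [9].

## 2 Preliminaries

### 2.1 Pairwise comparisons method

Throughout, $n\ge3$. Inequalities between vectors are understood entrywise.

**Definition 1.** A *PC matrix* is a positive $n\times n$ matrix $M=[m_{ij}]$ with $m_{ij}m_{ji}=1$ for all $i,j$. The set of these matrices is denoted by $\mathcal M_n$. The *triad values* of $M$ are $\tau_{ijk}=m_{ij}m_{jk}m_{ki}$. The matrix is *consistent* if all of them equal $1$.

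A cyclic shift of the indices preserves $\tau_{ijk}$, and a transposition inverts it. If two indices coincide, then $\tau_{ijk}=1$.

By the Perron–Frobenius theorem, the principal eigenvalue $\lambda(M)$ is simple and has positive right and left eigenvectors. It depends continuously on $M$, as does the normalized right eigenvector $\mu_{ev}$. Every positive eigenvector is a multiple of $\mu_{ev}$. Multiplication by the left eigenvector shows that
$$u>0\ \text{ and }\ Mu\le\ell u\quad\text{imply}\quad\lambda(M)\le\ell.\tag{2}$$
Moreover, $\lambda(M)\ge n$, with equality exactly for consistent matrices [14].

**Definition 2.** Let $T(M)=\max_{i,j,k}\tau_{ijk}$. *Saaty's index* and *Koczkodaj's index* are
$$\mathcal S(M)=\frac{\lambda(M)-n}{n-1},\qquad\mathcal K(M)=1-\frac1{T(M)}.$$

The second formula agrees with the usual one, because $\min\{|1-\tau|,|1-1/\tau|\}=1-1/\max\{\tau,1/\tau\}$. We write $T$ and $\lambda$ when the matrix is clear.

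A *ranking* is a positive vector $\mu\in\mathbb R^n$. Besides $\mu_{ev}$, we use the geometric mean ranking [5], given by $g_i=(\prod_km_{ik})^{1/n}$. Its definition gives the known identity (see, e.g., the proof of Lemma 4 in [10])
$$m_{ij}\frac{g_j}{g_i}=\Big(\prod_{k=1}^n\tau_{ijk}\Big)^{1/n}.\tag{3}$$

### 2.2 Ranking discrepancy

**Definition 3.** The *error matrix* of a ranking $\mu$ is $E=[e_{ij}]$, where $e_{ij}=m_{ij}\mu_j/\mu_i$. The *global ranking discrepancy* [8, 9] is
$$\mathcal D(M,\mu)=\max_{i,j}e_{ij}-1.$$
We abbreviate $\mathcal D(M,\mu_{ev})$ to $\mathcal D(M)$.

In the notation of [9], $e_{ij}=\epsilon(j,i,\mu)$. The matrix $E$ is a PC matrix with the same triad values as $M$. For $\mu=\mu_{ev}$, each row of $E$ sums to $\lambda$.

**Definition 4.** Two PC matrices are *equivalent* if one arises from the other by a rescaling $m_{ij}\mapsto m_{ij}u_j/u_i$ with $u>0$, followed by a relabelling of the alternatives.

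Equivalent matrices have the same $T(M)$, $\lambda(M)$ and $\mathcal D(M)$.

By the *path* from $M$ to $M'$ we mean the family of PC matrices $[m_{ij}^{1-\theta}(m'_{ij})^\theta]$, $0\le\theta\le1$. Its triad values are $\tau_{ijk}^{1-\theta}(\tau'_{ijk})^\theta$. Hence, if $T(M)=T(M')=x$ and $\tau_{123}=\tau'_{123}=x$, then $T=x$ along the whole path.

## 3 Sources of extreme discrepancy

Three families of matrices, each with a parameter $x\ge1$, supply most of our equality cases.

**One wrong judgment.** The matrix $A_n(x)$ has $a_{12}=x$, $a_{21}=1/x$ and all other entries equal to $1$. Thus $T=x$, and $\tau_{12k}=x$ for all $k\ge3$. Its principal eigenvalue satisfies $\lambda^2(\lambda-n)=(n-2)(x+1/x-2)$ by [7, Sec. 5]. It therefore increases continuously from $n$ to infinity as $x$ grows.

**One cyclic triad.** Put $s=x^{1/3}$, $\sigma=1+s+1/s$ and $q=n-3$. The function $y\mapsto\sigma+qy-q-3/y$ is increasing, nonpositive at $1/s$ and nonnegative at $1$. Let $y\in[1/s,1]$ be its zero. The PC matrix $B_n(x)$ is determined by
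$$b_{12}=b_{23}=b_{31}=s,\qquad b_{ik}=y\quad(i\le3<k),\qquad b_{kl}=1\quad(k,l>3).$$
Its triad values lie in $\{1,s^{\pm1},x^{\pm1}\}$, and $T=\tau_{123}=x$. Every row sums to $\sigma+qy=q+3/y$. So $\mu_{ev}$ is constant, and $\lambda$ is the larger root of $(\lambda-\sigma)(\lambda-q)=3q$. This gives
$$1+\mathcal D(B_n(x))=x^{1/3},\qquad\lambda(B_n(x))=L_n(x):=\frac{\sigma+q+\sqrt{(\sigma-q)^2+12q}}2.\tag{4}$$

**All triads inconsistent.** The PC matrix $C_n(x)$ is determined by $c_{ij}=x^{1-2(j-i)/n}$ for $i<j$. It is a rescaling of the matrix $FPC(x,n)$ of [7, Sec. 6], whose entries above the diagonal all equal $x$. Thus $T=x$, and $\tau_{ijk}=x$ whenever $i<j<k$.

For all $i\ne j$ we have $c_{ij}=x^{1-2r/n}$, where $r\in\{1,\dots,n-1\}$ is the residue of $j-i$ modulo $n$. The matrix is therefore circulant, $\mu_{ev}$ is constant, and
$$1+\mathcal D(C_n(x))=x^{1-2/n},\qquad\lambda(C_n(x))=\Lambda_n(x):=1+\sum_{r=1}^{n-1}x^{1-2r/n}.\tag{5}$$

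Some discrepancy is forced by the data, whichever ranking is chosen.

**Proposition 1.** *For every $M\in\mathcal M_n$, every $x\ge1$ and every ranking $\mu$,*
$$1+\mathcal D(M,\mu)\ge T(M)^{1/3},\qquad1+\mathcal D(C_n(x),\mu)\ge x^{1-2/n}.$$

*Proof.* Some triad of $M$ has $e_{ij}e_{jk}e_{ki}=T(M)$. In $C_n(x)$ we have $c_{12}=c_{23}=\dots=c_{n1}=x^{1-2/n}$, so $e_{12}e_{23}\cdots e_{n1}=x^{n-2}$. In each product the largest factor is at least the geometric mean of the factors. ∎

## 4 Properties of the Priority Deriving Procedure

A *priority deriving procedure* $P$ assigns a ranking to each $M\in\mathcal M_n$. We write $\mathcal D_P(M)=\mathcal D(M,P(M))$ and $P_{ev}(M)=\mu_{ev}$. Let $IC$ stand for $\mathcal K$ or $\mathcal S$. The next definition comes from [9].

**Definition 5.** The procedure $P$ is *regular* if $IC(M)=0$ implies $\mathcal D_P(M)=0$. A number $\kappa\in(0,IC(M))$ is a *sufficient reduction* for $M$ if, for all $M'\in\mathcal M_n$,
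$$IC(M')\le IC(M)-\kappa\quad\text{implies}\quad\mathcal D_P(M')<\mathcal D_P(M).$$
The procedure *follows the inconsistency* if $\mathcal D_P(M)\to0$ as $IC(M)\to0$, and every inconsistent matrix has a sufficient reduction.

Here each matrix is evaluated with its own ranking. The formula in [9] prints the ranking of $M$ on both sides, but the proof there requires the present reading.

These two properties do not compare one procedure with another, so we add a third.

**Definition 6.** The procedure $P$ is *worst-case optimal* if, for every $x\ge1$, it minimizes $\sup\{\mathcal D_P(M):T(M)=x\}$ among all procedures.

**Proposition 2.** *Suppose that*
$$1+\mathcal D_P(M)\le T(M)^{1-2/n}\qquad\text{for all }M\in\mathcal M_n.\tag{6}$$
*Then $P$ is worst-case optimal. With respect to $\mathcal K$, it is regular and follows the inconsistency. A reduction $\kappa\in(0,\mathcal K(M))$ is sufficient if and only if*
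$$\kappa>\mathcal K(M)-1+\big(1+\mathcal D_P(M)\big)^{-n/(n-2)}.\tag{7}$$

*Proof.* Optimality follows from Proposition 1. Regularity and the limit condition are immediate from (6).

By (6) and Proposition 1, the maximum of $1+\mathcal D_P(M')$ subject to $\mathcal K(M')\le\mathcal K(M)-\kappa$ exists and equals $(1-\mathcal K(M)+\kappa)^{-(n-2)/n}$. This number is smaller than $1+\mathcal D_P(M)$ exactly when (7) holds.

If $M$ is inconsistent, then $\mathcal D_P(M)>0$. The right side of (7) is then smaller than $\mathcal K(M)$, so a sufficient reduction exists. ∎

## 5 Properties of the Eigenvalue based Priority Deriving Procedure

For the geometric mean, (6) follows at once from (3), since two factors there equal $1$. The eigenvector has no such formula, and we need two lemmas. The first shows that $g$ is a sharp test vector in (2).

**Lemma 1.** *Every $M\in\mathcal M_n$ satisfies $Mg\le\Lambda_n(T)g$. Moreover, $\lambda(M)\le\Lambda_n(T)$, with equality if and only if $M$ is equivalent to $C_n(T)$.*

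*Proof.* If $T=1$, then (3) shows that $Mg=ng$ and that $M$ is equivalent to $C_n(1)$. So let $t=\ln T>0$.

Fix a coordinate of $Mg$. Relabel the alternatives so that this coordinate is the $n$-th one and the numbers
$$\beta_j=\ln\frac{m_{nj}g_j}{g_n},\qquad j=1,\dots,n-1,$$
are nonincreasing. In the sums below, $j$ and $k$ range over $1,\dots,n-1$. Put $y_{jk}=\ln\tau_{njk}$ and $\gamma_j=t(1-2j/n)$. Then $y_{jk}=-y_{kj}$ and $y_{jk}\le t$. By (3), and since $\sum_k\operatorname{sgn}(k-j)=n-2j$,
$$\gamma_j-\beta_j=\frac1n\sum_k\big(t\operatorname{sgn}(k-j)-y_{jk}\big).\tag{8}$$

Define
$$\omega_j=\int_0^1\exp\big(\theta\gamma_j+(1-\theta)\beta_j\big)\,d\theta,$$
so that $\exp\gamma_j-\exp\beta_j=\omega_j(\gamma_j-\beta_j)$. The sequence $\gamma_j$ is strictly decreasing and $\beta_j$ is nonincreasing. Hence $\omega_1>\dots>\omega_{n-1}$. The summand in (8) is antisymmetric in $j$ and $k$, and therefore
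$$\Lambda_n(T)-\frac{(Mg)_n}{g_n}=\sum_j(\exp\gamma_j-\exp\beta_j)=\frac1n\sum_{j<k}(\omega_j-\omega_k)(t-y_{jk})\ge0.\tag{9}$$
The coordinate was arbitrary, so $Mg\le\Lambda_n(T)g$. By (2), $\lambda\le\Lambda_n(T)$.

Suppose that $\lambda=\Lambda_n(T)$. By (2), equality holds in (9) for at least one choice of the coordinate. For that choice, $\tau_{njk}=T$ whenever $j<k<n$. These values determine the whole $n\times n$ matrix $[\tau_{njk}]_{j,k}=[m_{jk}m_{nj}/m_{nk}]$, which is a rescaling of $M$. The same construction applied to $C_n(T)$ gives the same matrix. Thus $M$ is equivalent to $C_n(T)$. The converse is (5). ∎

The identity (9) makes explicit a combination of two classical ideas: Landau's inequalities for tournament scores [11], and the majorization inequality for convex functions [12]. The tournament here is formed by the triads through one alternative.

The second lemma converts an eigenvalue bound into a discrepancy bound. For $x\ge1$ and $\ell\ge n$, put
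$$\Phi(x,\ell)=\frac{1+x(\ell-1)}{x+\ell-1},\qquad\text{so that}\qquad\frac{\Phi-1}{\Phi+1}=\frac{x-1}{x+1}\Big(1-\frac2\ell\Big).$$
Thus $\Phi\ge1$, and $\Phi$ is nondecreasing in both variables. For $x>1$ it is strictly increasing in $\ell$.

**Lemma 2.** *Let $M\in\mathcal M_n$, $u>0$ and $Mu\le\ell u$. Then the ranking $\mu=Mu$ satisfies*
$$1+\mathcal D(M,\mu)\le\Phi(T,\ell).$$
*In particular, $1+\mathcal D(M)\le\Phi(T,\lambda)$. The last inequality is an equality if $\tau_{12k}=T$ for all $k\ge3$.*

*Proof.* By (2), $\ell\ge n$. Let $i\ne j$. We have $m_{ij}m_{jk}=\tau_{ijk}m_{ik}$, where $\tau_{ijk}=1$ for $k\in\{i,j\}$ and $\tau_{ijk}\le T$ otherwise. Since $u\ge\mu/\ell$,
$$\begin{aligned}m_{ij}\mu_j=\sum_k\tau_{ijk}m_{ik}u_k&\le T\mu_i-(T-1)(u_i+m_{ij}u_j)\\&\le T\mu_i-\frac{T-1}\ell\,(\mu_i+m_{ij}\mu_j).\end{aligned}$$
Multiplying by $\ell/\mu_i$ gives $(T+\ell-1)e_{ij}\le1+T(\ell-1)$, which is the first claim.

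For $u=\mu_{ev}$ and $\ell=\lambda$, the second inequality above is an equality. So is the first when $(i,j)=(1,2)$ and $\tau_{12k}=T$ for all $k\ge3$. ∎

This refines the row comparison in [9, Lemma 1] by keeping the two degenerate triads. For $A_n(x)$ and $FPC(x,n)$, the equality can also be read from the eigenvector formulas in [7].

**Theorem 1.** *For every $n\ge3$ and every $M\in\mathcal M_n$,*
$$\Big(\frac1{1-\mathcal K(M)}\Big)^{1/3}-1\;\le\;\mathcal D(M,\mu_{ev})\;\le\;\Big(\frac1{1-\mathcal K(M)}\Big)^{\frac{n-2}n}-1.\tag{10}$$
*The upper bound is attained if and only if $M$ is equivalent to $C_n(T(M))$. For each fixed value of $\mathcal K\in[0,1)$, every number in the closed interval given by (10) occurs as a discrepancy. The procedure $P_{ev}$ is worst-case optimal, and its sufficient reductions of $\mathcal K$ are exactly those given by (7).*

*Proof.* The lower bound is contained in Proposition 1. The equality case of Lemma 2 applies to $C_n(T)$, so (5) gives
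$$\Phi\big(T,\Lambda_n(T)\big)=T^{1-2/n}.\tag{11}$$
Lemmas 1 and 2 now yield
$$1+\mathcal D(M)\le\Phi(T,\lambda)\le\Phi\big(T,\Lambda_n(T)\big)=T^{1-2/n}.$$

If equality holds and $T>1$, the strict monotonicity of $\Phi$ forces $\lambda=\Lambda_n(T)$. For $T=1$ this equation is automatic. In both cases Lemma 1 shows that $M$ is equivalent to $C_n(T)$. The converse is (5).

On the path from $B_n(x)$ to $C_n(x)$ we have $T=x$. By (4) and (5), the continuous function $1+\mathcal D$ passes from $x^{1/3}$ to $x^{1-2/n}$ along it, and so takes every intermediate value. The remaining claims follow from Proposition 2. ∎

The reduction proposed in [9] is $\mathcal K(M)-1+(1+\mathcal D(M))^{-1}$. For every inconsistent matrix it is strictly larger than the exact threshold (7). The bound (1) is the limit of the upper bound in Theorem 1 as $n\to\infty$, so it is the best bound that does not depend on $n$.

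**Example.** Consider the $4\times4$ matrix from [2] with
$$(m_{12},m_{13},m_{14},m_{23},m_{24},m_{34})=(2.5,\ 4,\ 9.5,\ 3,\ 6.5,\ 5).$$
Here $T=\tau_{234}=30/13$. The estimate (1) gives $\mathcal D\le1.308$, while Theorem 1 gives $\mathcal D\le0.520$. The actual value is about $0.475$ [8, Sec. 5].

Theorem 1 also compares the eigenvector with the best ranking for an individual matrix.

**Corollary 1.** *For every $M\in\mathcal M_n$ and every ranking $\mu$,*
$$1+\mathcal D(M,\mu_{ev})\le\big(1+\mathcal D(M,\mu)\big)^{3-6/n}.$$
*For each $n\ge3$, the exponent is the smallest possible.*

*Proof.* The inequality combines Theorem 1 with Proposition 1. For $M=A_n(x)$, the ranking $\mu=(x^{1/3},x^{-1/3},1,\dots,1)$ has $1+\mathcal D(M,\mu)=x^{1/3}$. By Lemma 2, $1+\mathcal D(M)=\Phi(x,\lambda)\ge\Phi(x,n)$. Finally, $\ln\Phi(x,n)/\ln x\to1-2/n$ as $x\downarrow1$. ∎

The optimal guarantee extends to every step of the power method started at $g$. It also extends to the family of Perron rankings studied by Tran [16].

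**Corollary 2.** *The following procedures satisfy (6), and hence all the conclusions of Proposition 2:*

1. *$P(M)=M^kg$, for any integer $k\ge0$;*
2. *$P(M)=(v_1^{1/p},\dots,v_n^{1/p})$, for any real $p\ne0$, where $v$ is the principal eigenvector of $[m_{ij}^p]$. The case $p=-1$ is the inverse left eigenvector.*

*Proof.* For $k=0$, use (3). For $k\ge1$, multiply $Mg\le\Lambda_n(T)g$ by $M^{k-1}$. Lemma 2 then applies with $u=M^{k-1}g$ and $\ell=\Lambda_n(T)$, and (11) gives (6).

The largest triad value of $[m_{ij}^p]$ is $T^{|p|}$, and its error matrix for $v$ is $[e_{ij}^p]$. Theorem 1 gives $|p\ln e_{ij}|\le|p|(1-2/n)\ln T$, which is (6). ∎

We now turn to Saaty's index, for which [9] proves only regularity. For $\ell\ge n$, put
$$Z_n(\ell)=\frac{(\ell-2)(\ell-n)}{\ell-n+1},$$
and let $\Psi_n(\ell)$ be the solution $d\ge1$ of $d+1/d-2=Z_n(\ell)$. Both functions are continuous and strictly increasing, and $\Psi_n(n)=1$.

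**Lemma 3.** *For every $M\in\mathcal M_n$,*
$$\frac{\lambda-n}{\lfloor(n-1)/2\rfloor}\le\frac{\mathcal D(M)^2}{1+\mathcal D(M)}\le Z_n(\lambda).\tag{12}$$
*The upper bound is attained by every $A_n(x)$. Both bounds are attained for every value $\lambda\ge n$.*

*Proof.* Let $E$ be the error matrix of $\mu_{ev}$, and let $d=1+\mathcal D(M)$. The middle term of (12) is $z=d+1/d-2$.

*Upper bound.* Relabel so that $e_{12}=d$, and put
$$X=\sum_{k\ge3}e_{1k}=\lambda-1-d,\qquad Y=\sum_{k\ge3}e_{2k}=\lambda-1-\frac1d.$$
Add up the rows $3,\dots,n$ of $E$. The Cauchy–Schwarz inequality and $e_{kl}+e_{lk}\ge2$ give
$$(n-2)\lambda=\sum_{k\ge3}\frac1{e_{1k}}+\sum_{k\ge3}\frac1{e_{2k}}+\sum_{k,l\ge3}e_{kl}\ge(n-2)^2\Big(\frac1X+\frac1Y+1\Big).\tag{13}$$
Direct expansion shows that
$$XY=(\lambda-2)^2-(\lambda-1)z,\qquad XY+X+Y=\lambda(\lambda-2-z).$$
Since $XY>0$, (13) is equivalent to $(\lambda-2)^2-(\lambda-1)z\ge(n-2)(\lambda-2-z)$. This rearranges to $z\le Z_n(\lambda)$.

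In $A_n(x)$ the rows $3,\dots,n$ coincide, and so do the corresponding entries of $\mu_{ev}$. The calculation above, with $e_{12}$ in place of $d$, then holds with equality. Thus $z\ge e_{12}+1/e_{12}-2=Z_n(\lambda)$. The eigenvalue of $A_n(x)$ takes every value in $[n,\infty)$.

*Lower bound.* Put $h=\lfloor(n-1)/2\rfloor$ and $f_{ij}=\max\{e_{ij}-1,0\}\le d-1$. If $e_{ij}<1$, then $e_{ij}-1=-f_{ji}/e_{ji}$. So in all cases $e_{ij}-1\le f_{ij}-f_{ji}/d$.

There is an index $i$ with $\sum_jf_{ij}\le\sum_jf_{ji}$, because both sides have the same total over $i$. We have $f_{ii}=0$ and $f_{ij}f_{ji}=0$, so one of these two sums has at most $h$ nonzero terms. The smaller sum is therefore at most $h(d-1)$, and
$$\lambda-n=\sum_j(e_{ij}-1)\le\Big(1-\frac1d\Big)\sum_jf_{ij}\le h\,\frac{(d-1)^2}d=hz.$$

For equality, take any $d\ge1$ and the circulant matrix with entries $d$ at the offsets $1,\dots,h$, entries $1/d$ at the offsets $-1,\dots,-h$, and $1$ elsewhere. Its rows sum to $n+hz$, and its discrepancy is $d-1$. ∎

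Aupetit and Genest [1] proved that $\lambda\le1+\frac12(n-1)(d+1/d)$ for a PC matrix with entries in $[1/d,d]$. For odd $n$, the lower bound in (12) is their inequality applied to $E$. The upper bound sharpens the estimate $z\le n(\lambda-n)$, which follows from Saaty's identity $n(\lambda-n)=\sum_{i<j}(e_{ij}+e_{ji}-2)$ [14].

We can now state exactly what the two indices guarantee together.

**Theorem 2.** *Let $n\ge3$, $0\le K_0<1$ and $S_0\ge0$. Put $x=1/(1-K_0)$ and $\ell=n+(n-1)S_0$. The maximum of $1+\mathcal D(M,\mu_{ev})$ over all $M\in\mathcal M_n$ with $\mathcal K(M)\le K_0$ and $\mathcal S(M)\le S_0$ equals*
$$\min\Big\{\Psi_n(\ell),\ \frac{1+x(\ell-1)}{x+\ell-1},\ x^{1-2/n}\Big\}.$$

*Proof.* The constraints mean that $T\le x$ and $\lambda\le\ell$. By monotonicity, Lemma 3, Lemma 2 and Theorem 1 show that the three terms are upper bounds. It remains to find an admissible matrix attaining one of them.

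If $\ell\le\lambda(A_n(x))$, choose $x'\in[1,x]$ with $\lambda(A_n(x'))=\ell$. By Lemma 3, the matrix $A_n(x')$ attains the first term.

If $\lambda(A_n(x))\le\ell\le\Lambda_n(x)$, the path from $A_n(x)$ to $C_n(x)$ contains a matrix with $\lambda=\ell$. This matrix has $T=x$ and $\tau_{12k}=x$ for all $k\ge3$. By Lemma 2 it attains the second term.

If $\ell\ge\Lambda_n(x)$, then $C_n(x)$ is admissible and attains the third term. ∎

**Theorem 3.** *The procedure $P_{ev}$ follows the inconsistency with respect to $\mathcal S$. For an inconsistent $M\in\mathcal M_n$, let $z=\mathcal D(M)^2/(1+\mathcal D(M))$. A reduction $\kappa\in(0,\mathcal S(M))$ is sufficient if and only if*
$$\kappa>\mathcal S(M)-\frac{z-n+2+\sqrt{(z-n+2)^2+4z}}{2(n-1)}.\tag{14}$$

*Proof.* The limit condition follows from (12). Put $v=(n-1)(\mathcal S(M)-\kappa)>0$. By Lemma 3, the maximum of $1+\mathcal D(M')$ subject to $\mathcal S(M')\le\mathcal S(M)-\kappa$ is $\Psi_n(n+v)$. So $\kappa$ is sufficient exactly when $Z_n(n+v)<z$, that is, when
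$$v^2+(n-2-z)v-z<0.$$
Solving this inequality gives (14). Since $z>0$, the right side of (14) is smaller than $\mathcal S(M)$, so a sufficient reduction exists. ∎

## 6 Properties of Koczkodaj's inconsistency index

In [9], the index $\mathcal K$ is also used to estimate the principal eigenvalue and Saaty's index, and to certify the two conditions of order preservation. This section gives the best possible form of each estimate.

**Theorem 4.** *For every $M\in\mathcal M_n$, with $T=1/(1-\mathcal K(M))$ and $L_n$ as in (4),*
$$L_n(T)\le\lambda(M)\le1+\sum_{r=1}^{n-1}T^{1-2r/n}.$$
*For fixed $n\ge3$ and $T\ge1$, every value in this closed interval occurs.*

*Proof.* The upper bound is Lemma 1. For the lower bound, put $\sigma=1+T^{1/3}+T^{-1/3}$ and $q=n-3$. Relabel so that $\tau_{123}=T$, and let $E$ be the error matrix of $\mu_{ev}$. Apply the inequality of arithmetic and geometric means to $e_{12},e_{23},e_{31}$ and to their reciprocals. This gives $\sum_{i,j\le3}e_{ij}\ge3\sigma$. For $n=3$ it follows that $\lambda\ge\sigma=L_3(T)$.

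For $n>3$, let $X=\sum_{i\le3<k}e_{ik}$ and $Y=\sum_{i\le3<k}1/e_{ik}$. By the Cauchy–Schwarz inequality, $XY\ge(3q)^2$. Adding the first three rows of $E$, and then the remaining rows, gives
$$3(\lambda-\sigma)\ge X>0,\qquad q(\lambda-q)\ge Y>0.$$
Hence $(\lambda-\sigma)(\lambda-q)\ge3q$ with both factors positive, and so $\lambda\ge L_n(T)$.

By (4), (5) and continuity, all values in the interval occur on the path from $B_n(T)$ to $C_n(T)$. ∎

The upper bound replaces the estimate $\lambda\le1+(n-1)T$ of [9]. The lower bound is the exact form of the estimate $\lambda\ge n+\mathcal K^2/(3n\sqrt[3]{1-\mathcal K})$ of [7, Theorem 1], whose proof also begins by isolating the worst triad.

**Corollary 3.** *Let $M\in\mathcal M_n$ be inconsistent, and let $t=-\ln(1-\mathcal K(M))$. Then*
$$\mathcal S(M)\le\frac{\sinh\big((n-1)t/n\big)}{(n-1)\sinh(t/n)}-1<\frac{\sinh t}t-1.$$
*The first bound is attained for all $n\ge3$ and $t>0$. The second is the best bound that does not depend on $n$.*

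*Proof.* The geometric sum in Theorem 4 equals $\sinh((n-1)t/n)/\sinh(t/n)$, which gives the first bound and its sharpness. The second inequality holds because $\sinh(t/n)>t/n$ and $(\sinh y)/y$ increases for $y>0$. The first bound tends to the second as $n\to\infty$. ∎

As $\mathcal K\to0$, the second bound is $\mathcal K^2/6+O(\mathcal K^3)$, whereas the bound $\mathcal K/(1-\mathcal K)$ of [9] is of first order. The latter ensures $\mathcal S\le0.1$ only for $\mathcal K\le1/11$. By Corollary 3, $\mathcal K\le1/2$ already gives $\mathcal S<3/(4\ln2)-1<0.083$ for every $n$.

The last two theorems concern the conditions POP and POIP recalled in Appendix A. They lower the thresholds $T$ and $T^2$ of [9].

**Theorem 5.** *For $M\in\mathcal M_n$ and $\mu=\mu_{ev}$,*
$$m_{ij}>T^{1-2/n}\quad\text{implies}\quad\mu_i>\mu_j.$$
*For all $n\ge3$ and $T>1$, there is a matrix with this value of $T$ for which every ranking violates POP at an entry equal to $T^{1-2/n}$.*

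*Proof.* Put $\rho=T^{1-2/n}$. By Theorem 1, $\mu_i/\mu_j=m_{ij}/e_{ij}\ge m_{ij}/\rho$, which proves the implication. In $C_n(T)$ we have $c_{12}=c_{23}=\dots=c_{n1}=\rho>1$, and no ranking satisfies $\mu_1>\mu_2>\dots>\mu_n>\mu_1$. ∎

**Theorem 6.** *For $M\in\mathcal M_n$ and $\mu=\mu_{ev}$,*
$$\frac{m_{ij}}{m_{kl}}>T^{2-4/n}\quad\text{implies}\quad\frac{\mu_i}{\mu_j}>\frac{\mu_k}{\mu_l}.$$
*For all $n\ge3$ and $T>1$, there is a matrix with this value of $T$ for which $\mu_{ev}$ violates POIP at two entries whose ratio is $T^{2-4/n}$.*

*Proof.* Again put $\rho=T^{1-2/n}$. By Theorem 1,
$$\frac{\mu_i/\mu_j}{\mu_k/\mu_l}=\frac{m_{ij}}{m_{kl}}\cdot\frac1{e_{ij}e_{lk}}\ge\frac{m_{ij}}{m_{kl}}\cdot\frac1{\rho^2},$$
which proves the implication.

Now take $\mu=(1,2\rho,1,\dots,1)$ and $m_{ij}=c_{ij}\mu_i/\mu_j$, where $[c_{ij}]=C_n(T)$. This matrix is equivalent to $C_n(T)$, and $\mu$ is its principal eigenvector. We have $m_{23}=2\rho^2>m_{21}=2>1$, yet $\mu_2/\mu_3=\mu_2/\mu_1$. ∎

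The two implications use only (6), so they also hold for all the procedures of Corollary 2.

## 7 Summary

For positive reciprocal matrices of any order $n\ge3$, we have determined exactly which eigenvector discrepancies are compatible with a given value of Koczkodaj's index. The largest is $(1-\mathcal K)^{-(n-2)/n}-1$. It occurs only for matrices on which no ranking does better, so the Eigenvector Method is worst-case optimal. The same matrices maximize the principal eigenvalue. We have also found the exact guarantee given by both indices together, the exact reductions of either index that force the discrepancy to fall, and the best thresholds for order preservation in terms of $n$ and $\mathcal K$.

The results give sharp two-sided bounds between any two of $\mathcal K$, $\mathcal S$ and $\mathcal D$. They do not describe the full set of attainable triples $(\mathcal K,\mathcal S,\mathcal D)$, and they do not cover incomplete or nonreciprocal matrices. These questions are left for further work.

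## Appendix A: Conditions of Order Preservation

Both conditions are due to Bana e Costa and Vansnick [2]. A ranking $\mu$ *preserves the order of preference* (POP) at an entry $m_{ij}>1$ if
$$\mu_i>\mu_j.$$
It *preserves the order of intensity of preference* (POIP) at two entries $m_{ij}>m_{kl}>1$ if
$$\frac{\mu_i}{\mu_j}>\frac{\mu_k}{\mu_l}.$$
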